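# Optimal Oracle Complexity of Welfarist Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash nearest neighbor search (NaNNS), introduced by Barman, Das, Gupta, and Shiragur, asks for $k$ out of $n$ vectors that maximize the Nash social welfare of $c$ attributes. When each vector has one attribute, their algorithm finds an optimal solution with one nearest neighbor call per attribute. It is therefore not sublinear when attributes are numerous.

We obtain the same guarantee with no dependence on $c$. If the oracle takes time $s^\rho$ on $s$ vectors, then time $O(k^{1-\rho}n^\rho+k\log n)$ suffices, and the first term is necessary for every black-box algorithm. We also determine the optimal number of oracle calls, up to a constant factor, for every replication budget and error probability. For example, storing each vector twice lowers the deterministic complexity from $\Theta(c)$ to $\Theta(\sqrt{kc})$.

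When each vector has a constant number $m$ of attributes, we show that $\widetilde\Theta(k^m)$ calls are necessary and sufficient for exact optimality. More generally, the best approximation ratio for the logarithm of the Nash welfare with $\widetilde O(k^j)$ calls is $j/m$.

## 1 Introduction

Nearest neighbor search underlies web search, recommendation, and retrieval-augmented generation. Given a set $P\subset\mathbb R^d$ of $n$ vectors, a similarity function $\sigma$, and a query $q$, the task is to report the $k$ vectors most similar to $q$. Scanning $P$ is too slow in these applications, so one builds an approximate nearest neighbor (ANN) index. Locality-sensitive hashing, for instance, answers a query in time roughly $n^\rho$ with $\rho<1$ [AI08].

The reported vectors should often be diverse with respect to attributes such as seller or color. Anand et al. [AIK+25] enforce this with a quota per attribute. Barman, Das, Gupta, and Shiragur [BDGS26] instead regard the $c$ attributes as agents and maximize their Nash social welfare or, more generally, their $p$-mean welfare.

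The main theorem of [BDGS26] concerns vectors with one attribute each. Their algorithm fetches $k$ neighbors from every attribute class and then selects greedily. It is optimal with an exact oracle and $\alpha$-approximate with an $\alpha$-approximate oracle. Its cost is $c$ oracle calls and $O(kc)$ further time. With equal class sizes, this is of order at least $c^{1-\rho}n^\rho$, which is linear when $c=\Theta(n)$. For vectors with several attributes, their algorithm scans all of $P$. They ask for sublinear-time algorithms in both settings.

The closest later work is by Chen et al. [CNX+26], who treat the quota problem of finding $k$ neighbors with distinct attributes. By sampling attributes at random, they use $O(k\log k)$ calls and a factor $O(\log k)$ more space. With hashing, this takes time roughly $k^{1-\rho}n^\rho\log k$. By searching a binary tree over the attributes, they use $O(k\log c)$ calls and a factor $O(\log c)$ more space, deterministically. Their lower bound applies to deterministic schemes whose calls are fixed in advance. They do not consider welfare objectives. Combined with our Lemma 9, their tree gives essentially one point on the trade-off curve determined here.

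Several of our tools have earlier sources.

- Trees over colors are standard in colored range searching (see [CHN20]), as is splitting an interval at its extremum [Mut02].
- Covering the complement of a small set by few stored sets is the subject of subset-cover broadcast encryption [LS98; NNL01; AK08]. Our tree layouts are of that kind. Our counting step is a set-pair argument in the style of Bollobás [Bol65] and Tuza [Tuz87].
- The idea that nearby vectors mask a needed one appears in [CNX+26].
- Our multi-attribute algorithm adapts the hashing kernel of Chitnis et al. [CCE+16]. McGregor, Tench, and Vu [MTV21] showed that exact maximum coverage with sets of size $m$ needs space $\widetilde\Theta(k^m)$ in data streams.

### Our Contributions

- We achieve the single-attribute guarantees of [BDGS26] in time $O(k^{1-\rho}n^\rho+k\log n)$ (Theorem 1). The reduction is deterministic, needs only a single-neighbor oracle, and spends optimal time in the oracle (Theorem 3(a)).
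- We determine the entire trade-off between replication, error probability, and number of calls (Theorems 2 and 3(b)). The lower bound holds for adaptive randomized algorithms that index arbitrary subsets of $P$.
- For $m$ attributes per vector, we determine the trade-off between calls and approximation ratio up to logarithmic factors (Theorems 4 and 5). For fixed $m$ and small $k$, this gives the ratio $1-1/e$ of [BDGS26] in sublinear time (Corollary 6).

## 2 Problem Formulation and Main Results

Each $v\in P$ has a nonempty set of attributes $\mathrm{atb}(v)\subseteq[c]$, and $D_\ell$ denotes the set of vectors with attribute $\ell$. In the *single-attribute setting*, $|\mathrm{atb}(v)|=1$ for all $v$. We assume $n\ge k$ and abbreviate $\sigma(v)=\sigma(q,v)\ge0$.

A set $S\subseteq P$ gives attribute $\ell$ the utility $u_\ell(S)=\sum_{v\in S\cap D_\ell}\sigma(v)$. For a smoothing parameter $\eta>0$ and a nonzero exponent $p\le1$, the problems NaNNS and $p$-NNS ask for a size-$k$ set maximizing, respectively,

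$$
\mathrm{NSW}(S)=\Big(\prod_{\ell=1}^c(u_\ell(S)+\eta)\Big)^{1/c},\qquad
M_p(S)=\Big(\frac1c\sum_{\ell=1}^c(u_\ell(S)+\eta)^p\Big)^{1/p}.
$$

We treat these objectives together. Let $\varphi:\mathbb R_+\to\mathbb R_+$ be concave and nondecreasing, with $\varphi(0)=0$, and assume it can be evaluated in unit time. Such a function is subadditive and satisfies $\varphi(\beta z)\ge\beta\varphi(z)$ for $\beta\in[0,1]$. For $\alpha\in(0,1]$, put

$$
W(S)=\sum_\ell\varphi(u_\ell(S)),\qquad W^*_\alpha=\max_{|S|=k}\ \sum_\ell\varphi(\alpha u_\ell(S)).
$$

**Definition 1.** A size-$k$ set $S$ is *$\alpha$-optimal* if $W(S)\ge W_\alpha^*$.

For $\varphi(z)=\ln(1+z/\eta)$, the Nash welfare is an increasing function of $W$. For $\varphi(z)=((\eta+z)^p-\eta^p)/p$, so is $M_p$. Since $\alpha u+\eta\ge\alpha(u+\eta)$, an $\alpha$-optimal set is an $\alpha$-approximation for the corresponding problem. A $1$-optimal set is exactly optimal. Note also that $W^*_\alpha\ge\alpha W_1^*$, and that $W=c\ln\mathrm{NSW}$ in the Nash case with $\eta=1$.

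We use the oracle of [BDGS26]. Called on a set $F$, an *$\alpha$-approximate oracle* returns a sorted list of $\min\{k,|F|\}$ vectors of $F$ with their similarities. The $i$th has at least $\alpha$ times the $i$th largest similarity in $F$. The oracle is *exact* if $\alpha=1$. Its answer depends only on $F$ and $q$, with any internal randomness regarded as fixed.

**Definition 2.** A *scheme* chooses, possibly at random, a family $\mathcal F$ of subsets of $P$ to index before it sees the query. It has *replication* $R$ if each vector lies in at most $R$ members of $\mathcal F$. Given $q$, it adaptively calls the oracle on members of $\mathcal F$ or on arbitrary sets of at most $k$ vectors. It has no other access to $q$. Finally, it outputs a size-$k$ set $\mathrm{Alg}$.

Calls on small sets model direct evaluation of similarities. The number of calls is measured in the worst case. In our lower bounds, other computation is free, $P$ is the standard basis of $\mathbb R^n$, and $\sigma(q,v)=|\langle q,v\rangle|$. Thus any assignment of similarities is realized by a query. The oracle in these bounds is exact and breaks ties in a fixed order.

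### 2.1 Our Results

**Results for Single-Attribute NaNNS and $p$-NNS.** Our first theorem removes $c$ from the running time in Theorem 1 and Corollary 2 of [BDGS26].

**Theorem 1.** *In the single-attribute setting, suppose an $\alpha$-approximate oracle for the single most similar vector takes time at most $\tau s^\rho$ on $s$ vectors, for a constant $\rho\in(0,1)$. Then Algorithm 1 deterministically returns an $\alpha$-optimal set in time*

$$O(\tau k^{1-\rho}n^\rho+k\log n).$$

*Its index is independent of $k$ and $\varphi$ and has replication $\lceil\log_2n\rceil+1$. If the oracle uses space $O(s^{1+\rho'})$ for a constant $\rho'>0$, the total space is $O(n^{1+\rho'})$.*

Next we count calls. Let $k\ge2$, $c\ge2k$, and $\delta\in[0,1/3]$. With $k/0=\infty$, define for each integer $R\ge1$

$$
x=\min\Big\{\frac ck,\frac k\delta\Big\},\qquad \lambda=\log_2x,\qquad
\Lambda=\begin{cases}R\,x^{1/R}&\text{if }R\le\lambda,\\[2pt] 1+\dfrac{\lambda}{\log_2(2R/\lambda)}&\text{if }R>\lambda.\end{cases}
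$$

**Theorem 2.** *In the single-attribute setting, there is a scheme with replication $R$ that makes $t=O(k\Lambda)$ calls to an $\alpha$-approximate oracle, uses $O(t\log t+k^2)$ further time, and returns an $\alpha$-optimal set with probability at least $1-\delta$. It is deterministic when $\delta=0$.*

Both theorems are tight.

**Theorem 3.** *Fix $\eta>0$ and $k\ge2$. In the single-attribute setting, consider a scheme that returns a Nash optimal set with probability at least $1-\delta\ge2/3$ on every query.*

*(a) Suppose $k$ of the attributes have $N\ge\max\{k,18\}$ vectors each, and a call on $F$ costs $\tau|F|^\rho$. Then some run costs at least $\tau kN^\rho/36$, whatever the replication. For $N=\Theta(n/k)$, this is $\Omega(\tau k^{1-\rho}n^\rho)$.*

*(b) Suppose $c\ge2k$, every attribute has $N\ge4kc$ vectors, and the replication is $R$. Then the scheme makes $\Omega(k\Lambda)$ calls.*

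The constants in Theorems 2 and 3(b) are absolute. The table shows some values of the optimal number of calls. The algorithm of [BDGS26] occupies its top left entry.

| Replication | $\delta=0$ | $\delta=1/3$ and $c\ge k^2$ |
|---|---|---|
| $1$ | $\Theta(c)$ | $\Theta(k^2)$ |
| $2$ | $\Theta(\sqrt{kc})$ | $\Theta(k^{3/2})$ |
| $\lceil\lambda\rceil$ | $\Theta(k\log(c/k))$ | $\Theta(k\log k)$ |
| $x^{\Omega(1)}$ | $\Theta(k)$ | $\Theta(k)$ |

**Results for Multi-Attribute NaNNS.** Here each further factor of about $k$ in the number of calls improves the ratio by $1/m$. Write $\mathrm{Opt}$ for a Nash optimal set.

**Theorem 4.** *Fix integers $1\le j\le m$ and $\varepsilon>0$, and let $\eta=1$. For every sufficiently large $k$, there is an instance with $n=\Theta(k^{j+1})$ vectors, each with $m$ attributes, on which any scheme with replication $R$ that guarantees*

$$\mathbb E[\ln\mathrm{NSW}(\mathrm{Alg})]\ge\Big(\frac{j-1}m+\varepsilon\Big)\ln\mathrm{NSW}(\mathrm{Opt})$$

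*makes $\Omega\big((k/\log(kR))^j\big)$ calls. The constants depend only on $m$ and $\varepsilon$.*

**Theorem 5.** *Suppose every vector has at most $m$ attributes. Let $j\in[m]$, $\delta\in(0,1/3]$, $R=\lceil\log_2(k/\delta)\rceil$, and $M=(2ejk)^j$. Algorithm 2 has replication $R$ and makes at most $RM$ non-adaptive calls to an $\alpha$-approximate oracle. It returns a pool $Q$ of at most $kRM$ vectors whose best size-$k$ subset $S$ satisfies*

$$\mathbb E[W(S)]\ge(1-\delta)\frac jm\,W^*_\alpha .$$

*If $j=m$, then $S$ is $\alpha$-optimal with probability at least $1-\delta$.*

Thus, for fixed $m$, a fixed error probability $0<\delta\le1/(3m)$, and polynomial replication, exact NaNNS has oracle complexity $\widetilde\Theta(k^m)$. Exhaustive search in $Q$ takes time independent of $n$ and $c$. Greedy search gives a polynomial-time alternative.

**Corollary 6.** *Take $j=m$ and $\eta=1$, and suppose a call on $s$ vectors takes time at most $\tau s^\rho$. In time $O\big(R(\tau M^{1-\rho}n^\rho+mk^2M)\big)$, one can find a size-$k$ set that, with probability at least $1-\delta$, satisfies $\ln\mathrm{NSW}(\mathrm{Alg})\ge\alpha(1-1/e)\ln\mathrm{NSW}(\mathrm{Opt})$.*

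The exponent of $k$ must grow with $m$. Fix constants $a,\zeta>0$ and $\beta\in(0,1]$, and apply Theorem 4 with $j>(a+1)/\zeta$, $m=\lceil2j/\beta\rceil$, and $\varepsilon=\beta/2$. It shows that no scheme with polynomial replication attains ratio $\beta$ for all $m$ using $O(k^an^{1-\zeta})$ calls.

## 3 NaNNS in the Single-Attribute Setting

Order $P$ so that every class $D_\ell$ is an interval. Build a binary tree by repeatedly halving this order, identify each node with its set of vectors, and index every node.

Approximate answers at different nodes need not be consistent with one another. We convert them into exact answers for a perturbed similarity. Define the *winner* $\mathrm{win}(A)$ of a node $A$ from the top down. If the winner of its parent lies in $A$, then $A$ inherits it. Otherwise, and at the root, $\mathrm{win}(A)$ is the oracle's answer on $A$. Put

$$
\kappa(A)=\min\{\sigma(\mathrm{win}(A')):A'\supseteq A\text{ is a node}\},\qquad \tilde\sigma(v)=\kappa(\{v\}).
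$$

These quantities are computed only when needed, and are then cached. For an interval $I$, the operation $\mathrm{Best}(I)$ returns a maximizer of $\tilde\sigma$ in $I$ and its value.

> **Algorithm 1: Greedy selection over intervals**
>
> An interval $I$ is keyed by $\tilde\sigma(\mathrm{Best}(I))$, computed when it is inserted. For $\ell\in[c]$, a max-heap $H_\ell$ and a utility $w_\ell=0$ are created on first use. We keep $w_0=0$ throughout.
>
> 1. Set $\mathrm{Alg}=\emptyset$ and insert $P$ into a max-heap $H_0$.
> 2. Repeat $k$ times:
>    - Among the nonempty heaps $H_\ell$ with $\ell\ge0$, choose one whose top key $z$ maximizes $\varphi(w_\ell+z)-\varphi(w_\ell)$. Remove its top interval $I$.
>    - Let $v=\mathrm{Best}(I)$ have attribute $a$. Add $v$ to $\mathrm{Alg}$ and add $\tilde\sigma(v)$ to $w_a$.
>    - Insert the at most two intervals forming $I\setminus D_a$ into $H_0$. Insert the at most two intervals forming $(I\cap D_a)\setminus\{v\}$ into $H_a$.
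> 3. Return $\mathrm{Alg}$.

### 3.1 Proof of Theorem 1

We use two lemmas, which are proved after the theorem. The first is the greedy principle of [BDGS26], stated for general $\varphi$.

**Lemma 7.** *Consider any nonnegative similarities. Suppose that in each of $k$ steps, every attribute with an unselected vector offers its most similar one, and an offer with the largest gain in $W$ is accepted. The resulting set maximizes $W$ among size-$k$ sets.*

**Lemma 8.** *We have $\alpha\sigma(v)\le\tilde\sigma(v)\le\sigma(v)$ for every $v$. An operation $\mathrm{Best}(I)$ takes $O(\log n)$ time and at most four oracle calls at each depth of the tree.*

*Proof of Theorem 1.* Call an attribute *used* if $\mathrm{Alg}$ contains one of its vectors. Step 2 preserves two invariants. The intervals of $H_0$ are unions of whole classes and partition the vectors of the unused attributes. For each used $\ell$, the intervals of $H_\ell$ partition $D_\ell\setminus\mathrm{Alg}$.

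Hence, with respect to $\tilde\sigma$, the top of $H_\ell$ is the offer of $\ell$, and the top of $H_0$ is a best offer among all unused attributes. By Lemma 7, $\mathrm{Alg}$ maximizes the objective $\widetilde W$ defined by $\tilde\sigma$. Lemma 8 now gives

$$W(\mathrm{Alg})\ge\widetilde W(\mathrm{Alg})=\max_{|S|=k}\widetilde W(S)\ge W^*_\alpha.$$

There are at most $4k+1\le5k$ operations $\mathrm{Best}$. Each iteration changes at most two heaps, so one more heap over their gains implements the choice in Step 2. The time outside the oracle is thus $O(k\log n)$.

At depth $i$ there are at most $2^i$ nodes, each of size at most $2n/2^i$. The oracle time is therefore at most

$$\sum_{i\ge0}\min\{2^i,20k\}\,\tau\,(2n/2^i)^\rho=O(\tau k^{1-\rho}n^\rho),$$

because the terms grow geometrically until $2^i$ reaches $20k$ and decay geometrically afterwards.

Each vector lies in at most one node per depth, which gives the replication bound. The space bound follows from $\sum_i2^i(2n/2^i)^{1+\rho'}=O(n^{1+\rho'})$. ∎

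*Proof of Lemma 7.* Let $s_1\ge s_2\ge\cdots$ be the similarities in $D_\ell$, and put $\Delta_{\ell,i}=\varphi(s_1+\dots+s_i)-\varphi(s_1+\dots+s_{i-1})$. With $a=s_1+\dots+s_{i-1}$, concavity and monotonicity give

$$\Delta_{\ell,i+1}\le\varphi(a+s_{i+1})-\varphi(a)\le\Delta_{\ell,i}.$$

A size-$k$ set with $k_\ell$ vectors in each $D_\ell$ has value at most $\sum_\ell\sum_{i\le k_\ell}\Delta_{\ell,i}$. This is at most the sum of the $k$ largest increments. The greedy procedure merges the sorted sequences of increments, so it attains that sum. ∎

*Proof of Lemma 8.* By induction from the root, $\sigma(\mathrm{win}(A))\ge\alpha\max_{v\in A}\sigma(v)$ for every node $A$. This gives $\tilde\sigma\ge\alpha\sigma$. Since $\mathrm{win}(\{v\})=v$, we also have $\tilde\sigma\le\sigma$.

Every $v\in A$ has $\tilde\sigma(v)\le\kappa(A)$. The winner of $A$ wins every node below $A$ that contains it, so $\tilde\sigma(\mathrm{win}(A))=\kappa(A)$. Thus $\mathrm{win}(A)$ maximizes $\tilde\sigma$ in $A$.

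The maximal nodes contained in $I$ partition $I$. Each is the root or a child of an ancestor of an endpoint of $I$. Walk down the paths to the two endpoints, computing $\mathrm{win}$ and $\kappa$ for the root and for both children of every node on them. Then return the winner of the maximal node with the largest $\kappa$. ∎

### 3.2 Proof of Theorem 2

The scheme first narrows the search to $k$ attributes. The next lemma, proved below, shows that this loses nothing.

**Lemma 9.** *Let $K$ consist of $k$ attributes, or of all nonempty attributes if there are fewer. Suppose each $a\in K$ has a vector $y_a\in D_a$ with $\sigma(y_a)\ge\alpha\sigma(v)$ for all $v$ whose attribute is outside $K$. Let $Q$ consist of the vectors $y_a$ and the oracle's answers on the classes $D_a$, for $a\in K$. Then $Q$ contains an $\alpha$-optimal set.*

*Proof of Theorem 2.* First suppose there are at most $kx$ attributes. Choose integers $b\ge2$ and $g\ge1$ with $b^g\ge x$. Place the attributes at distinct leaves of $k$ complete $b$-ary trees of depth $g$. A node stands for the union of the classes below it, and empty sets are ignored. We use one of two layouts.

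- **Layout A** indexes every non-root node. It has replication $g$.
- **Layout B** indexes the union of every run of consecutive siblings. It has replication at most $gb^2$.

Start with $K=\emptyset$. Maintain a partition of the vectors with attributes outside $K$ into indexed sets. Call the oracle on each part, and keep the parts in a heap keyed by the first similarity returned.

Until $|K|=k$ or the heap is empty, remove the top part $F$. Let its first returned vector have attribute $a$, and name that vector $y_a$. Add $a$ to $K$, and replace $F$ by a partition of $F\setminus D_a$.

When $y_a$ is chosen, every vector $v$ with attribute outside $K$ lies in a part with key at least $\alpha\sigma(v)$. So Lemma 9 applies. With at most $k$ more calls we obtain $Q$, and Lemma 7 finds its best size-$k$ subset in time $O(k^2)$.

In Layout A, the initial parts are the $kb$ children of the roots. The set $F\setminus D_a$ is partitioned by the at most $(g-1)(b-1)$ siblings along the path from $F$ to $a$. This gives at most $2kbg$ calls in total.

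In Layout B, the initial parts are $k$ full runs. The set $F\setminus D_a$ is partitioned by at most two runs per level. This gives at most $4kg$ calls.

We choose the parameters as follows.

- If $R\le\lambda$, use Layout A with $g=R$ and $b=\lceil x^{1/R}\rceil$.
- If $\lambda<R<16\lambda$, use Layout A with $b=2$ and $g=\lceil\lambda\rceil\le R$. Here $\Lambda\ge1+\lambda/5$.
- If $R\ge16\lambda$, use Layout B with $b=\lfloor\sqrt{R/(2\lambda)}\rfloor$ and $g=\lceil\lambda/\log_2b\rceil\le2\lambda$. Then $gb^2\le R$. Also $\log_2(2R/\lambda)\le6\log_2b$, so $g\le6\Lambda$.

Each case uses $O(k\Lambda)$ calls and no randomness.

It remains to treat $c>kx$, which means $x=k/\delta$. During preprocessing, map the attributes independently and uniformly into $\lfloor k^2/\delta\rfloor$ buckets. Run the scheme above with the buckets as attributes.

By subadditivity, the merged objective $W'$ satisfies $W'\le W$. Let $O$ attain $W^*_\alpha$. Two distinct attributes of $O$ collide with probability at most $\binom k2/\lfloor k^2/\delta\rfloor\le\delta$. If none collide, merging leaves the nonzero utilities of $O$ unchanged. In that case $W(\mathrm{Alg})\ge W'(\mathrm{Alg})\ge W^*_\alpha$. ∎

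*Proof of Lemma 9.* Let $O$ attain $W^*_\alpha$. For each $a\in K$, replace $O\cap D_a$ by the prefix of the same size of the oracle's answer on $D_a$. This gives $a$ utility at least $\alpha u_a(O)$.

Suppose $r$ vectors of $O$ have attributes outside $K$. Then at least $r$ attributes of $K$ do not occur in $O$. Replace the $r$ vectors by vectors $y_a$ from distinct such attributes. By subadditivity, the removed vectors $v$ contributed at most $\sum_v\varphi(\alpha\sigma(v))$ to $W_\alpha^*$. Their replacements contribute at least this much to $W$. ∎

### 3.3 Proof of Theorem 3

Fix $\theta$ with $\eta/(1+\eta)<\theta<1$. All similarities in this subsection lie in $\{0\}\cup[\theta,1]$. We use the following exchange fact.

> **(E)** Suppose a size-$k$ set $S$ gives positive utility to fewer than $k$ attributes, and gives zero utility to the attribute of some $v$ with $\sigma(v)>0$. Then $S$ is not Nash optimal.

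Indeed, $S$ contains a vector of similarity zero or two vectors with the same attribute. Removing the former, or the less similar of the latter, lowers $W$ by at most $\ln(1+1/(\eta+1))$. Adding $v$ raises $W$ by at least $\ln(1+\theta/\eta)$, which is larger.

Let $t$ be the number of calls made by the scheme. The theorem follows from two lemmas.

**Lemma 10.** *If $k$ of the attributes have $N\ge\max\{k,18\}$ vectors each, then the sets $F$ called in some run satisfy $\sum_F\min\{|F|,2N\}\ge kN/18$. In particular, $t\ge k/36$.*

**Lemma 11.** *In the setting of Theorem 3(b), suppose $t<c$, and put $s=t/\lfloor k/2\rfloor$. Then*

$$x\le1928\,(1+s/R)^R\,(1+R/s)^s.\tag{1}$$

*Proof of Theorem 3.* Part (a) follows from Lemma 10 and the inequality $|F|^\rho\ge(2N)^{\rho-1}\min\{|F|,2N\}$.

For (b), first note that $\Lambda\le x$. When $R\le\lambda$, this holds because $R\le2^{R-1}\le x^{1-1/R}$. When $R>\lambda$, it holds because $1+\lambda\le x$. Hence $k\Lambda\le c$, and we may assume $t<c$. By Lemma 10, we may also assume $x\ge1928^2$.

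It suffices to prove $s=\Omega(\Lambda)$. From (1),

$$\sqrt x\le(1+s/R)^R(1+R/s)^s.\tag2$$

**Case 1: $R\le\lambda$.** Put $r=s/R$. By (2), $(1+r)(1+1/r)^r\ge\sqrt2$. The left side tends to $1$ as $r\to0$, so $r$ is at least a positive absolute constant. By (1), $e(1+r)\ge x^{1/R}/1928$. Together these give $r=\Omega(x^{1/R})$.

**Case 2: $R>\lambda$.** Put $r=\lambda/s$. We have $(1+s/R)^R\le e^s$ and $1+R/s\le(1+r)R/\lambda$. Taking logarithms in (2) gives

$$r\le2\log_2(eR/\lambda)+2\log_2(1+r).$$

Thus $r=O(\log_2(2R/\lambda))$. Since also $s=\Omega(1)$ by Lemma 10, we get $s=\Omega(\Lambda)$. ∎

*Proof of Lemma 10.* Name the $k$ attributes $1,\dots,k$, and choose $1\ge\theta_1'>\theta_1>\dots>\theta_k'>\theta_k\ge\theta$. In each $D_i$, an independent uniformly random *leader* gets similarity $\theta'_i$, and the other vectors get $\theta_i$. All remaining vectors get $0$. By (E), an optimal set has one vector from each of these classes. So the set of leaders is the unique optimum.

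A *test* asks whether a given vector is a leader. To simulate a call on $F$, test all of $F\cap D_1$, then all of $F\cap D_2$, and so on. Stop after the first class that brings the count to at least $k$, or after $D_k$. This determines the answer with at most $\min\{|F|,2N\}$ tests. At the end, test the $k$ output vectors as well.

Fix the coins and all leaders except that of $D_i$. Until this leader is hit, the vectors of $D_i$ are tested in a fixed order. It is therefore among the first $N/3$ of them with probability at most $1/3$. But it is tested whenever the scheme succeeds. So with probability at least $1/3$, more than $N/3$ vectors of $D_i$ are tested.

The expected total number of tests is thus at least $kN/9$. The output accounts for at most $k\le kN/18$ of them. ∎

*Proof of Lemma 11.* Put $h=\lfloor k/2\rfloor$. Choose a uniformly random $h$-subset $L\subseteq[c]$, and give similarity $1$ to all vectors in $D_L=\bigcup_{\ell\in L}D_\ell$. Every other vector is *planted* independently with probability $\pi=k/(20n)$. Planted vectors get similarity $\theta$, and the rest get $0$. Append to the scheme one call on its output.

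**Step 1: The informative calls cover nearly everything.** A call on $F$ is *blocked* if $|F\cap D_L|\ge k$, and *open* otherwise. The answer to a blocked call is determined by $L$. Let $V$ be the union of the sets in open calls.

Changing which vectors outside $V$ are planted changes no answer. Hence, conditioned on the coins, $L$, $V$, and the planted vectors in $V$, the vectors outside $V\cup D_L$ are still planted independently with probability $\pi$.

Let $L^+$ consist of $L$ and the attributes of the planted vectors in $V$. Let $Z$ be the set of vectors outside $V$ whose attributes are not in $L^+$. The output lies in $V\cup D_L$, so it gives positive utility only to attributes in $L^+$. By (E), the scheme fails if $|L^+|<k$ and $Z$ contains a planted vector.

Put $z=6\delta/\pi=120\delta n/k$, and consider the event that $|L^+|<k$ and $|Z|>z$. If $\delta>0$, the failure probability given this event is at least $1-e^{-6\delta}\ge2.5\delta$, so the event has probability at most $0.4$. If $\delta=0$, it has probability zero. Moreover, $|L^+|\ge k$ requires at least $k/2$ planted vectors, which has probability at most $0.1$ by Markov's inequality. Therefore

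$$\Pr\big[\,|L^+|<k\text{ and }|Z|\le z\,\big]\ge1/2.\tag3$$

**Step 2: One representative per attribute.** Let $\mathcal B$ be the family of sets of size greater than $k$ in open calls. Then $\mathcal B\subseteq\mathcal F$ and $|\mathcal B|\le t$. Let $E$ consist of the vectors of $D_L$ in members of $\mathcal B$, together with all vectors in called sets of size at most $k$. We have $|E|\le k(t+1)\le N/4$.

Choose $v_\ell\in D_\ell$ uniformly for each $\ell$, independently of everything else. Some $v_\ell$ lies in $E$ with probability at most $1/4$. Given $|Z|\le z$, more than $2z/N$ of them lie in $Z$ with probability at most $1/2$.

If $v_\ell$ lies in neither $E$ nor a member of $\mathcal B$, then $v_\ell\notin V$, so $\ell\in L^+$ or $v_\ell\in Z$. By (3), the following both hold with probability at least $1/8$:

1. No member of $\mathcal B$ contains a vector $v_\ell$ with $\ell\in L$.
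2. The members of $\mathcal B$ cover all but at most $y=k+240\delta c/k$ of the vectors $v_\ell$.

Note that $y/c\le241/x$. By averaging, we can fix the coins, and hence $\mathcal F$, together with the vectors $v_\ell$, so that at least $\frac18\binom ch$ sets $L$ are *good*. Here $L$ is good if some family $\mathcal B_L\subseteq\mathcal F$ of size at most $t$ has properties 1 and 2.

**Step 3: Counting.** Form $\mathcal G$ by keeping each member of $\mathcal F$ independently with probability $\beta=R/(R+s)$. Let $X$ be the set of attributes $\ell$ such that every member of $\mathcal F$ containing $v_\ell$ belongs to $\mathcal G$.

For a good $L$, let $\mathcal A_L$ be the family of members containing some $v_\ell$ with $\ell\in L$. It has size at most $Rh$ and, by property 1, is disjoint from $\mathcal B_L$. So with probability at least $\beta^{Rh}(1-\beta)^t$, we have $\mathcal A_L\subseteq\mathcal G$ and $\mathcal B_L\cap\mathcal G=\emptyset$.

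This event implies $L\subseteq X$ and, by property 2, $|X|\le y$. Hence it holds for at most $\binom ch(y/c)^h$ sets $L$ at once. Taking expectations,

$$\tfrac18\,\beta^{Rh}(1-\beta)^{t}\le(241/x)^h.$$

Taking $h$th roots and using $t=sh$ gives (1). ∎

## 4 NaNNS in the Multi-Attribute Setting

We prove the lower bound first, and then give the algorithm that matches it.

### 4.1 Proof of Theorem 4

We need the following form of the Erdős–Rado sunflower argument [ER60], proved after the theorem.

**Lemma 12.** *Let $1\le j\le m$. Consider more than $(mr)^j$ sets of size $m$, any two of which share fewer than $j$ elements. There are a set $Y$ with $|Y|<j$ and $r$ members that contain $Y$ and are pairwise disjoint outside $Y$.*

*Proof of Theorem 4.* Let $\gamma\in(0,1/2)$ be a small constant. Choose a prime $\nu\in[k/\gamma,2k/\gamma]$. For large $k$, we have $\nu\ge m$.

The attributes are the pairs in $[m]\times\mathbb F_\nu$. For each polynomial $f$ over $\mathbb F_\nu$ of degree less than $j$, create $k$ vectors with attribute set $\{(i,f(i)):i\in[m]\}$. Thus $n=k\nu^j$. The attribute sets of distinct polynomials share fewer than $j$ elements.

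We draw the query at random. Let $U$ contain each attribute independently with probability $\gamma^2$. A vector with fewer than $j$ attributes outside $U$ is a *decoy* and gets similarity $1$. Independently, choose uniform and independent vectors $y_1,\dots,y_k\in P$. Those that are not decoys get similarity $1-\gamma$. All other vectors get $0$.

**The optimum is large.** For each $i\in[m]$, the $i$th attributes of $y_1,\dots,y_k$ are independent and uniform over $\nu$ values. Each differs from all the others with probability at least $1-k/\nu\ge1-\gamma$. With $W=c\ln\mathrm{NSW}$, this gives

$$\mathbb E[W(\mathrm{Opt})]\ge(1-\gamma)\,mk\ln(2-\gamma).\tag4$$

**Large indexed sets return only decoys.** Put $r=\lceil\gamma^{-2m}\ln(kRn/\gamma)\rceil$ and $K=(mr)^j+1$. Let $F\in\mathcal F$ have at least $kK$ vectors. List them with equal attribute sets adjacent, and deal them cyclically into $k$ piles. Each pile has at least $K$ vectors, with distinct attribute sets.

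Apply Lemma 12 to a pile. Each of the $r$ resulting vectors has all its attributes outside $Y$ in $U$ with probability at least $\gamma^{2m}$, and these events are independent. Any such vector is a decoy. So the pile has no decoy with probability at most $e^{-r\gamma^{2m}}\le\gamma/(kRn)$.

The family $\mathcal F$ has at most $Rn$ nonempty members. Hence, with probability at least $1-\gamma$, every member of size at least $kK$ contains $k$ decoys. The answer on such a member does not depend on $y_1,\dots,y_k$.

**Few calls give low welfare.** Suppose the scheme makes $t\le\gamma\nu^j/K$ calls. Fix coins and a set $U$ for which the preceding event holds, and fix every chosen vector except $y_i$. Run the scheme on the query that omits the choice of $y_i$. Let $V$ be the union of its output and of its called sets of size less than $kK$.

If $y_i\notin V$, the true run is identical and does not output $y_i$. Consequently,

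$$\Pr[y_i\in\mathrm{Alg}]\le\gamma+\frac{tkK+k}{n}\le3\gamma .$$

We now bound $W(\mathrm{Alg})$. The utilities sum to at most $mk$, and $\ln(1+u)\le\sqrt u$. By Cauchy–Schwarz, the attributes in $U$ contribute at most $\sqrt{|U|mk}$. Also, $\mathbb E|U|\le2\gamma mk$.

For the attributes outside $U$, use subadditivity. Each decoy contributes at most $(j-1)\ln2$, each $y_i$ contributes at most $m\ln2$, and other vectors contribute nothing. Therefore

$$\mathbb E[W(\mathrm{Alg})]\le mk\Big(\sqrt{2\gamma}+\Big(\frac{j-1}m+3\gamma\Big)\ln2\Big).\tag5$$

As $\gamma\to0$, the ratio of the right sides of (5) and (4) tends to $(j-1)/m$. For sufficiently small $\gamma$, this contradicts the guarantee. Hence $t>\gamma\nu^j/K=\Omega((k/\log(kR))^j)$. ∎

*Proof of Lemma 12.* Choose a largest set $Y$, with $|Y|\le j$, that lies in more than $(mr)^{j-|Y|}$ members. The empty set qualifies. A set of size $j$ lies in at most one member, so $|Y|<j$.

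Take a maximal collection of members that contain $Y$ and are pairwise disjoint outside it. Suppose it has fewer than $r$ members. They have fewer than $mr$ elements outside $Y$, and by maximality these elements meet every member containing $Y$. One of them thus lies in more than $(mr)^{j-|Y|-1}$ such members. Adding it to $Y$ contradicts the choice of $Y$. ∎

### 4.2 Algorithm for the Multi-Attribute Setting

The algorithm groups vectors by the hash values of their attributes, as in [CCE+16]. The analysis must handle query-dependent weights, and must lose the factor $\alpha$ only once over all rounds.

> **Algorithm 2: Candidate pool from hashed attributes**
>
> *Preprocessing.*
> 1. Each vector with more than $j$ attributes keeps a uniformly random $j$ of them. Other vectors keep all of theirs. Write $\mathrm{atb}'(v)$ for the kept set.
> 2. For $r=1,\dots,R$, draw an independent uniform map $h_r:[c]\to[2j^2k]$. Partition $P$ into *cells* according to the set $h_r(\mathrm{atb}'(v))$, and index each cell.
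>
> *Query.* Call the oracle on every cell of every round. Return the union $Q$ of the answers.

### 4.3 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* A round has at most $\sum_{i\le j}\binom{2j^2k}{i}\le(2ejk)^j=M$ cells, and they partition $P$. This gives the bounds on replication and calls, and shows that $k\le|Q|\le kRM$.

**The case $j=m$.** Let $O$ attain $W^*_\alpha$. We transform it, one round at a time, into a subset of $Q$.

We maintain a size-$k$ set $S$ whose members are labeled *old* or *new*. Initially $S=O$ and all members are old. An old vector has weight $\omega(v)=\alpha\sigma(v)$, and a new vector has weight $\omega(v)=\sigma(v)$. The invariants are:

1. $\sum_\ell\varphi\big(\sum_{v\in S\cap D_\ell}\omega(v)\big)\ge W^*_\alpha$.
2. Every new vector lies in $Q$.
3. No new vector has the same attribute set as an old vector.

Consider round $r$, and let $A$ be the set of at most $mk$ attributes occurring in $S$. Call $v\in S$ *isolated* if none of its attributes has the same value under $h_r$ as another attribute in $A$.

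Let $F$ be a cell containing an isolated old vector $v$. Any $v'\in S\cap F$ has $\mathrm{atb}(v')\subseteq A$ and $h_r(\mathrm{atb}(v'))=h_r(\mathrm{atb}(v))$. Isolation forces $\mathrm{atb}(v')=\mathrm{atb}(v)$. So $v'$ is isolated too, and it is old by invariant 3.

For all such cells simultaneously, replace $S\cap F$ by the first $|S\cap F|$ vectors of the answer on $F$, and label these new. The cells are disjoint, so $S$ still has $k$ distinct vectors. Match removed and inserted vectors in order of similarity. By the oracle's guarantee, each inserted vector has weight at least that of its match.

Invariant 2 is clear. For invariant 3, an old vector with the same attribute set as an inserted vector would lie in the same cell, and would have been removed.

For invariant 1, group the attributes into buckets by their value under $h_r$. Matched vectors meet the same buckets, so a bucket met by no removed vector is unaffected. A bucket met by a removed vector contained exactly one attribute $\ell\in A$, and contributed $\varphi(\sum_{v\in S\cap D_\ell}\omega(v))$. After the round, each vector in this sum, or its replacement, has an attribute in the bucket and at least the same weight. By subadditivity and monotonicity, the bucket's contribution does not decrease.

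The set $S$ at the start of round $r$ is independent of $h_r$. A given old vector therefore fails to be isolated with conditional probability at most $m\cdot mk/(2m^2k)=1/2$. After $R$ rounds, an old vector remains with probability at most $k2^{-R}\le\delta$. If none remains, then $S\subseteq Q$ and $W(S)\ge W_\alpha^*$.

**The case $j<m$.** Let $u'_\ell$ and $W'$ be defined using the kept attributes, so that $W'\le W$. Given the kept attributes, the previous case applies with $j$ in place of $m$. With probability at least $1-\delta$, it yields a size-$k$ set $S\subseteq Q$ with

$$W(S)\ge W'(S)\ge\sum_\ell\varphi(\alpha u'_\ell(O)).$$

If $u_\ell(O)>0$, concavity gives $\varphi(\alpha u'_\ell(O))\ge\frac{u'_\ell(O)}{u_\ell(O)}\varphi(\alpha u_\ell(O))$. Each attribute of a vector is kept with probability at least $j/m$, so $\mathbb E[u'_\ell(O)]\ge\frac jmu_\ell(O)$. Summing over $\ell$ completes the proof. ∎

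*Proof of Corollary 6.* By concavity of $s^\rho$, the at most $M$ disjoint cells of a round take oracle time at most $\tau M^{1-\rho}n^\rho$.

The function $W$ is monotone and submodular, with $W(\emptyset)=0$. For such functions, adding an element of largest gain $k$ times achieves at least $1-1/e$ times the best value of a size-$k$ set [NWF78]. Running this procedure on $Q$ takes time $O(mk|Q|)$. With probability at least $1-\delta$, it returns value at least $(1-1/e)W^*_\alpha\ge\alpha(1-1/e)W^*_1$. ∎

## 5 Conclusion

The cost of welfarist search need not grow with the number of attributes. With one attribute per vector, we determined both the oracle time and the trade-off between replication and calls up to constant factors. With a fixed number of attributes per vector, we determined the trade-off between calls and approximation up to logarithmic factors.

The lower bounds apply to schemes that use the nearest neighbor index as a black box, and their instances have dimension $n$. They leave room for faster indexes that exploit low-dimensional geometry. Theorem 3(b) also assumes large attribute classes. The trade-off for classes of bounded size remains to be determined.
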